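# A Square-Root Law for Intersection Merger in Stochastic Decision Diagrams on Random Clique Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the bound from a relaxed stochastic decision diagram (SDD) depends on its width, for the stochastic maximum clique problem with nodes merged by intersecting their states. The edge probabilities are independent copies of a fixed random variable $P\in[0,1]$ with $0<\mathbb EP<1$. With high probability, the best bound attainable at width $W$ on $n$ vertices, over all variable orders and all choices of mergers, is $1+n\exp(-\sqrt{c\ln W})$. This holds for all $W$ simultaneously, up to a factor $1+\varepsilon$ in the exponent and a polylogarithmic factor in $n$, with
$$c=\max_{0\le\theta\le1}\ \frac{8(1-\theta)}{(2-\theta)^2}\,\ln\frac1{\mathbb EP^\theta}.$$
An explicit merger rule attains this rate. In particular, polynomial width yields a bound of $n^{1-o(1)}$, although the optimal value is $O(\ln n)$.

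**Keywords:** stochastic decision diagrams · relaxed decision diagrams · node merger · maximum clique problem · random graphs

## 1 Introduction

A relaxed decision diagram lets one buy a better optimization bound by allowing more nodes per layer. Hooker [10] extended this technique to stochastic dynamic programming and tested it on a stochastic maximum clique problem. A state in that problem is the clique built so far, and nodes are merged by intersecting their states. He observed that the bound improves slowly, and roughly logarithmically, with the effort invested, and he suggested extrapolating the trend from a few sample widths. This leaves open what law is being extrapolated. It also leaves open whether the slow improvement is due to the heuristics used or to the merger operation itself.

We answer both questions for instances with independent, identically distributed edge probabilities. Width one gives the trivial bound $n$. Width $W$ can divide this bound by about $\exp(\sqrt{c\ln W})$, where $c$ is an explicit function of the distribution. No variable order and no selection of mergers improves the constant $c$, even with full knowledge of the instance and unlimited computing time.

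The rule that attains the law remembers a small clique, and exchanges its least compatible vertex for a newcomer when this makes the clique sufficiently more probable. Most of the work lies in showing that nothing does better. For any narrow diagram, we construct a policy that collects many vertices while remaining too unpredictable to be remembered. The difficulty is that a diagram can use the vertices it currently remembers to steer the policy toward a few predictable choices, and then forget the vertices that did the steering. The policy must resist this over an arbitrarily long horizon.

The results are asymptotic, and they concern intersection merger on the original state space. We make no claim for other state spaces, or about numerical values at benchmark sizes.

## 2 Related Work

Bounds from relaxed diagrams for the deterministic independent set problem are studied in [3], and the field is surveyed in [4]. Merger and ordering heuristics are developed and compared experimentally in [8,13]. SDDs, the clique model used here, and its merger operation are due to Hooker [10]. A related dynamic node packing problem is bounded by polyhedral methods in [12]. We know of no earlier determination of the best bound as a function of width on random clique instances.

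The closest theory concerns certificates for deterministic random graphs. Pittel [14] obtained estimates of the form $n^{\Theta(\log n)}$ for recursive algorithms introduced by Chvátal [5]. Atserias et al. [2] proved lower bounds for regular resolution refutations of clique formulas, tight up to the constant in the exponent for cliques of at most logarithmic size. Their proof system is more flexible than our diagrams. For intersection merger we obtain the constant itself, along the trade-off curve and with uncertain edges.

Several of our tools are borrowed. Sending a random path through a small certificate is the bottleneck method of [9], also used in [2]. Spread distributions are central to [1,7]. Replacing a distribution by a short sample is a standard device, as in [11], and the weights in Section 7 are in the spirit of Erdős and Selfridge [6]. We also use Cramér's exponential change of measure and a form of Janson's inequality due to Riordan and Warnke [15].

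## 3 Relaxed SDDs for Maximum Clique

An instance has vertices $1,\dots,n$, and each edge $vw$ is present independently with known probability $p_{vw}$. For $v\notin S$, let $p(S,v)=\prod_{w\in S}p_{vw}$. The vertices are considered in an order $v_1,\dots,v_n$, starting from the state $S=\emptyset$. In stage $i$ one may skip $v_i$ or attempt to add it. An attempt succeeds with probability $p(S,v_i)$ and then changes the state to $S\cup\{v_i\}$. A skip or a failure leaves the state unchanged. The objective is to maximize the expected number of successes.

A *relaxed SDD* is compiled one layer at a time. After the states of a layer are generated, any two nodes may be merged, repeatedly, into a node whose state is the intersection of theirs. The *width* is the size of the largest layer.

Each node $u$ in layer $i\le n$ has a child $u^0$, reached by a skip or a failure. If $p=p(S(u),v_i)$ is positive, it also has a child $u^1$, reached by a success. The states satisfy
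$$S(u^0)\subseteq S(u),\qquad S(u^1)\subseteq S(u)\cup\{v_i\}.\tag{1}$$
The value-to-go is zero at the terminus, and elsewhere it is
$$h(u)=\max\big\{h(u^0),\ (1-p)h(u^0)+p\,(1+h(u^1))\big\}.\tag{2}$$
The *value* of the diagram is $h$ at the root, and it bounds the optimum for the chosen order. By backward induction, no randomized or history-dependent policy in the diagram earns more than this value. We study
$$\beta(W)=\text{the least value of a relaxed SDD of width at most }W,$$
where the minimum is over all orders and all choices of mergers. Note that $1\le\beta(W)\le n$.

As an example, consider a triangle with edge probabilities $0.6$, whose optimum is $2.056$. Layer 3 has states $\emptyset,\{1\},\{2\},\{1,2\}$. Merging $\{2\}$ with $\{1,2\}$ gives the value $2.2$, while merging $\{2\}$ with $\emptyset$ gives $2.056$. Thus $\beta(3)=2.056$.

It is easier to specify what a diagram forgets than which nodes it merges. Call any layered diagram *forgetful* if its root and terminus have state $\emptyset$ and it satisfies (1). Its value is again defined by (2).

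**Lemma 1.** *For every forgetful diagram there is a relaxed SDD with the same order, no greater width, and no greater value. Moreover, $\beta(W)$ is nondecreasing in every $p_{vw}$.*

*Proof.* During compilation, assign each generated state $X$ to a node $u$ in the same layer of the forgetful diagram that minimizes $h(u)$ subject to $S(u)\subseteq X$. Merge all states assigned to $u$. The merged state $X'$ still contains $S(u)$. By (1), the successor states of $X'$ contain $S(u^0)$ and $S(u^1)$, respectively. They are therefore assigned to nodes of value at most $h(u^0)$ and $h(u^1)$. Also $p(X',v_i)\le p(S(u),v_i)$.

The right side of (2) is nondecreasing in $h(u^0)$, $h(u^1)$ and $p$. Backward induction now shows that the merged node has value at most $h(u)$. The second claim follows because lowering the probabilities leaves a diagram forgetful and does not increase its value. □

## 4 Random Instances

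Henceforth the $p_{vw}$ are independent copies of $P$, where $0<\mathbb EP<1$. An atom of $P$ at zero represents missing edges. A statement holds *with high probability* if the probability of drawing an instance that satisfies it tends to 1. Constants may depend on the distribution of $P$. We assume that $n$ is large and write $m=\lceil\ln^2n\rceil$.

With the convention $0^0=0$, define
$$\Lambda(\theta)=-\ln\mathbb EP^\theta,\qquad c=\max_{0\le\theta\le1}\frac{8(1-\theta)}{(2-\theta)^2}\Lambda(\theta).\tag{3}$$
The function being maximized is continuous, positive on $(0,1)$, and zero at 1. Fix a maximizer $\theta<1$ and write $\Lambda=\Lambda(\theta)>0$. The function $g(p)=p^\theta e^\Lambda$ satisfies $\mathbb Eg(P)=1$. Taking $0\ln0=0$, let
$$b=-\mathbb E[g(P)\ln P],\qquad a=\mathbb E[g(P)\ln g(P)]=\Lambda-\theta b.$$
Both are nonnegative, the second by Jensen's inequality.

We say that $v\notin S$ is *admissible* for $S$ if $p(S,v)\ge e^{-b|S|}$. Writing $G(S,v)=\prod_{w\in S}g(p_{vw})$, we have
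$$v\text{ admissible for }S\ \Longrightarrow\ G(S,v)\ge e^{a|S|}.\tag{4}$$
Let $\pi_r$ be the probability that a given vertex is admissible for a given set of $r$ other vertices.

**Lemma 2.** *We have $a+b>0$ and*
$$\frac1c=\frac1{a+b}-\frac a{2(a+b)^2}\ \ge\ \frac1{2(a+b)}.\tag{5}$$
*There is a constant $c_0>0$ such that $c_0e^{-ar-\sqrt r}\le\pi_r\le e^{-ar}$ for all $r\ge0$.*

*Proof.* If $P\in\{0,1\}$ almost surely, then $\theta=b=0$, $c=2a$ and $\pi_r=e^{-ar}$, so the claims hold.

Otherwise $\Lambda'$ is positive and nonincreasing on $(0,1)$. The logarithmic derivative of the function in (3) is
$$\frac{\Lambda'(\theta)}{\Lambda(\theta)}-\frac{\theta}{(1-\theta)(2-\theta)},$$
which is positive near zero. The maximizer is therefore interior. Since $\Lambda'(\theta)=b$, it satisfies $b=\theta\Lambda/((1-\theta)(2-\theta))$. Hence $a+b=2\Lambda/(2-\theta)$ and $a+2b=\Lambda/(1-\theta)$. This gives $c=2(a+b)^2/(a+2b)$, and (5) follows.

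The upper bound on $\pi_r$ follows from (4) and Markov's inequality. For the lower bound, draw $P_1,\dots,P_r$ independently from the distribution of $P$ reweighted by $g$. Under this distribution $\ln P_i$ has mean $-b$ and finite variance. With $X=br+\sum_i\ln P_i$,
$$\pi_r=e^{-ar}\,\mathbb E\big[e^{-\theta X};\,X\ge0\big]\ge e^{-ar-\sqrt r}\,\Pr(0\le X\le\sqrt r).$$
The last probability has a positive limit by the central limit theorem, or equals 1 if the variance is zero. Every $\pi_r$ is positive, so $c_0$ exists. □

## 5 A Merger Rule

We now describe a forgetful diagram for the order $1,\dots,n$. Fix an integer $\lambda$ with $1\le\lambda\le\ln n$. Divide the vertices into consecutive blocks of size $\lfloor e^\lambda\rfloor$, the last possibly smaller. There are at most $4ne^{-\lambda}$ blocks.

Give edge $vw$ the length $-\ln p_{vw}\in[0,\infty]$. Let $\ell(S)$ be the total length of the edges within $S$, and let $\ell(S,v)=-\ln p(S,v)$. In this section, set
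$$k=\lceil\lambda/\Lambda\rceil,\qquad D_j=\frac{\lambda-j\Lambda}{1-\theta}\quad(0\le j<k).$$
A vertex $v$ is *close* to a state $S$ of size $j$ if $j<k$ and $\ell(S,v)\le D_j$.

The state is reset to $\emptyset$ at the end of each block. Within a block, it changes only upon success with a close vertex $v$. In that case let $S'=S\cup\{v\}$ and $j=|S|$, and proceed as follows.

- **(R1)** If some $w\in S'$ has $\ell(S'\setminus\{w\},w)>D_j+1$, delete a vertex $w$ for which this quantity is largest. The new state is $S'\setminus\{w\}$.
- **(R2)** Otherwise the new state is $S'$.

**Theorem 1.** *There is a constant $C$ such that, with high probability, for all $W\ge1$,*
$$\beta(W)\le(\ln n)^C\Big(1+ne^{-\sqrt{c\ln W}}\Big).$$

*Proof.* Rule (R1) preserves $|S|$ and reduces $\ell(S)$ by more than 1. Rule (R2) creates a state of size $j+1$ and length at most $(j+1)(D_j+1)/2$. So every state of size $j\ge1$ satisfies
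$$\ell(S)\le j(D_{j-1}+1)/2=O(\lambda^2).\tag{6}$$
Since lengths are nonnegative, any path has $O(\lambda^3)$ successes with close vertices in a block.

We next count the other successes. A sum $X$ of independent $[0,1]$-valued variables satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$, so that $\Pr(X>2\mathbb EX+m^2)\le e^{-m^2}$. A union bound shows that with high probability, for all $\lambda$, all blocks $I$ and all sets $S$ with $|S|\le k$,
$$\sum_{v\in I\setminus S}p(S,v)^\theta\le2e^{\lambda-|S|\Lambda}+m^2.$$
If $|S|=j<k$ and $v$ is not close, then $p(S,v)\le e^{-(\lambda-j\Lambda)}p(S,v)^\theta$. If $|S|=k$, then $p(S,v)\le p(S,v)^\theta$ and $\lambda\le k\Lambda$. In either case, the vertices of $I$ that are not close to $S$ have total success probability at most $2+m^2$. A path visits $O(\lambda^3)$ states in a block. Every policy therefore earns $O(\lambda^3m^2)$ per block in expectation.

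It remains to control the width. Apply Markov's inequality to the product of $p_{vw}^\theta$ over the pairs in $S$. The expected number of $j$-subsets of a block that satisfy (6) has logarithm at most
$$j\lambda+\frac{\theta j(D_{j-1}+1)}2-\binom j2\Lambda=\frac{(2-\theta)j\lambda-j^2\Lambda}{2(1-\theta)}+O(\lambda)\le\frac{\lambda^2}c+O(\lambda).$$
The last step maximizes the quadratic in $j$ and uses (3). Thus the expected number of states in a block is at most $\exp(\lambda^2/c+C_1\lambda)$ for a constant $C_1$.

Call a block *crowded* if its number of states exceeds this bound by a factor greater than $e^\lambda$. In crowded blocks we abandon the rule and keep the state $\emptyset$. The expected number of vertices in crowded blocks is at most $ne^{-\lambda}$. By Markov's inequality, with high probability this number is at most $mne^{-\lambda}$ for each of the at most $\ln n$ values of $\lambda$.

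We now have a forgetful diagram of value $O(\lambda^3m^2ne^{-\lambda})$ and width at most $\exp((\lambda+C_2)^2/c)$, for a constant $C_2$. Given $W$, take $\lambda=\lfloor\min\{\sqrt{c\ln W}-C_2,\ \ln n\}\rfloor$ and apply Lemma 1. If this $\lambda$ is less than 1, the bound $\beta(W)\le n$ suffices. □

## 6 Spread Sets in a Random Instance

A diagram is chosen after the instance is seen, so its states need not behave like typical sets. We show that a sufficiently dispersed *random* state nonetheless does. A random vertex set $R$ is *$(A,\rho)$-spread* if
$$\Pr(Q\subseteq R)\le A\rho^{|Q|}\quad\text{for every set }Q.$$
Any random subset of such a set is also $(A,\rho)$-spread. In Lemmas 3 and 4, the instance is drawn first, and the distribution of $R$ may depend on it arbitrarily.

Fix $s\in(0,1]$, and let $\tilde g=g^{1+s}/\mathbb E[g(P)^{1+s}]$. Both $g(P)$ and $\tilde g(P)$ have mean 1 and are at most $\Gamma=e^{2\Lambda}$. A *marked set* is a set $R$ of at most $m$ vertices, some of which may be marked. We extend $G(R,v)$ to marked sets by using $\tilde g$ in place of $g$ at marked vertices. A vertex $v$ *passes $R$ at level $z$* if $v\notin R$ and $G(R,v)\ge z$.

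Both lemmas rest on the same union bound. Consider a list of $t$ marked sets with union $U$. Suppose that a property of a vertex $v\notin U$ depends only on $(p_{vw})_{w\in U}$ and has probability at most $e^{-m/16}$. These events are independent for different $v$, and there are at most $(2n+1)^{tm}$ lists. Allowing up to $n^2$ properties per list, we have
$$n^2\sum_{t\ge1}\big((2n+1)\,n\,e^{-m/16}\big)^{tm}=o(1).$$
Since $|U|\le tm$, the following holds with high probability.

- **(U)** For every list and each of its properties, at most $2tm$ vertices have the property.

**Lemma 3.** *With high probability the following holds. Let $R$ be an $(A,\rho)$-spread random marked set, let $0<z\le n$, and let $x\ge0$ be an integer with $4mzA(m^2\rho)^x\le1$. Then for every vertex set $Z$,*
$$\mathbb E\,\big|\{v\in Z: v\text{ passes }R\text{ at level }z\}\big|\le m^3\big(\Gamma^x|Z|/z+1\big).$$

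*Proof.* The claim is trivial for $z<1$. Otherwise round $z$ down to an integer, which costs a factor of at most 2.

Consider a list $R_1,\dots,R_t$ with $t\le z\Gamma^{-x}$. Call $v$ *popular* if it passes $m$ members of the list, each of which shares at most $x$ vertices with the union of its predecessors among these $m$. For $v$ outside the union of the list, expose the $p_{vw}$ one set at a time. The shared vertices contribute at most $\Gamma^x$ to $G$, and the remaining product has mean 1. So $v$ is popular with probability at most
$$\binom tm(\Gamma^x/z)^m\le1/m!\le e^{-m}.$$
At most $n^2$ pairs $(z,x)$ satisfy $\Gamma^x\le z\le n$, so we may assume (U) for popularity.

Now fix the instance, and let $f(v)$ be the probability that $v$ passes $R$. Put $f_0=5m\Gamma^x/z$. For $f_0\le f\le1$, take $t=\lceil4m/f\rceil\le5m/f\le z\Gamma^{-x}$, and draw independent copies $R_1,R_2,\dots$ of $R$.

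Suppose $f(v)\ge f$, and consider the first $m$ copies that $v$ passes. By Markov's inequality, they lie among the first $t$ with probability at least $3/4$. They are independent, and each is $(zA,\rho)$-spread because $f(v)\ge1/z$. Each therefore contains $x$ or more of the at most $m^2$ vertices of its predecessors with probability at most $zA(m^2\rho)^x\le1/(4m)$. Hence $v$ is popular with probability at least $1/2$.

By (U), at most $4tm\le20m^2/f$ vertices have $f(v)\ge f$. The $i$th largest value of $f(v)$ is thus at most $\max\{f_0,20m^2/i\}$, and
$$\sum_{v\in Z}f(v)\le f_0|Z|+20m^2(1+\ln n).$$
This implies the claim. □

For the opposite direction we use the following inequality [15]. Let $X$ count the occurrences among finitely many increasing events $E_i$ of independent real random variables. Let $M=\mathbb EX$, and let $\Delta$ be the sum of $\Pr(E_i\cap E_j)$ over ordered pairs $i\ne j$ of dependent events. Then
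$$\Pr(X\le M/2)\le\exp\Big(-\frac{M^2}{8(M+\Delta)}\Big).\tag{7}$$

**Lemma 4.** *With high probability the following holds. Let $r\le m$, and let $R$ be a $(1,\rho)$-spread random $r$-set with $\rho\le\pi_re^{ar}/m^3$. Let $I$ be any set of at least $m^3/\pi_r$ vertices. Then some set in the support of $R$ has at least $\pi_r|I|/4$ admissible vertices in $I$.*

*Proof.* Let $t=\lceil m/\pi_r\rceil$ and $M=t\pi_r\in[m,2m]$. Call a list of $r$-sets $R_1,\dots,R_t$ *loose* if
$$\sum_{i\ne j:\ R_i\cap R_j\ne\emptyset}\pi_re^{-ar}\,\Gamma^{|R_i\cap R_j|}\le M.\tag{8}$$
For $v$ outside the union of the list, let $E_i$ be the increasing event that $v$ is admissible for $R_i$. Condition on $(p_{vw})_{w\in R_i}$ and apply (4) and Markov's inequality to $R_j$. This shows that the summand in (8) bounds $\Pr(E_i\cap E_j)$. By (7), $v$ is admissible for at most $M/2$ members of a loose list with probability at most $e^{-m/16}$. We assume (U) for this property.

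Now fix the instance and draw $R_1,\dots,R_t$ as independent copies of $R$. Lemma 2 gives $\rho\le m^{-3}$. Summing over the nonempty subsets of $R_i$, we obtain
$$\mathbb E\big[\Gamma^{|R_i\cap R_j|};\,R_i\cap R_j\ne\emptyset\big]\le(1+\Gamma\rho)^r-1\le2m\Gamma\rho.$$
The left side of (8) thus has expectation at most $2\Gamma M^2/m^2\le M$. So some list from the support is loose.

Since $2tm\le4m^2/\pi_r\le|I|/2$, at least half the vertices of $I$ are admissible for more than $M/2$ members of this list. Some member therefore has at least $|I|M/(4t)=\pi_r|I|/4$ admissible vertices in $I$. □

## 7 A Limit on All Merger Rules

We now construct a good policy in an arbitrary narrow diagram. The order is divided into windows of $L$ vertices, and the policy seeks one random admissible vertex in each window. It can continue as long as the state has fewer than about $(\ln L)/(a+b)$ vertices. If every particular state of that size has probability much less than $1/W$, the diagram is rarely in such a state.

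To obtain the constant $c$, we must show that the next vertex is about as unpredictable, given a subset $T$ of the state, as it would be if $T$ were the whole state. This can fail for some choices of the vertex, and there are too many subsets $T$ to avoid every failure. The policy will instead ensure that no subset accumulates many failures.

**Parameters.** Fix $0<\delta<1/20$. The derivative of $\ln\mathbb E[g(P)^{1+s}]$ at $s=0$ is $a$. We can therefore fix $s\in(0,1]$ with
$$\ln\mathbb E[g(P)^{1+s}]\le s\big(a+\delta(a+b)/2\big).\tag{9}$$
Let $\eta=s\delta/10$, and fix an instance that satisfies Lemmas 3 and 4. All probabilities in the construction refer to this fixed instance.

For an integer $L$ with $(\ln n)^{C_0}\le L\le n$, set
$$\lambda=\ln L,\qquad k=\Big\lfloor\frac{(1-5\delta)\lambda}{a+b}\Big\rfloor,\qquad\rho=L^{-2\delta},\qquad\xi^*=\frac{k\ln(2k)}{\eta\lambda},$$
$$N_r=L^{1-\eta}e^{-ar},\qquad y_j=L^{3\delta-1}e^{aj},\qquad\varphi_j=y_0y_1\cdots y_{j-1},$$
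with $\varphi_0=1$. For $j,r\le k$ we have
$$1/L\le y_j\le\rho,\qquad1/N_r\le\rho\,e^{-br},\qquad\rho\le L^{-20\eta}.\tag{10}$$

Let $x=\lceil(\xi^*+3)/\delta\rceil$. Since $\xi^*=O(\ln\lambda)$, the factor $\Gamma^x$ is at most a fixed power of $\ln n$. Using Lemma 2, we can choose the constant $C_0$ so that for large $n$,
$$1\le k\le m,\qquad8km^3\Gamma^x\le L^\eta,\qquad\pi_rL\ge4N_r\quad(r\le k).\tag{11}$$
In particular $4m\le L$ and $m^2\rho\le L^{-\delta}$. Lemma 3 thus applies to every $(L^{\xi^*+1},\rho)$-spread marked set $R$ and every $0<z\le L$. It gives
$$\mathbb E\,\big|\{v\in Z:v\text{ passes }R\text{ at level }z\}\big|\le\frac{L^\eta}{8k}\Big(\frac{|Z|}z+1\Big).\tag{12}$$

**The policy.** Take any relaxed SDD, with any order. Divide its order into $\lfloor n/L\rfloor$ consecutive windows $I_1,I_2,\dots$ of size $L$, and skip any remaining vertices. Let $S_\tau$ be the random state at the start of window $\tau$. A set $T$ *occurs at $\tau$* if $\Pr(T\subseteq S_\tau)>0$.

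We define the policy one window at a time, so that the distribution of $S_\tau$ is known when window $\tau$ is treated. We also assign a *penalty* $\xi(T)$ to each occurring set, starting with $\xi(\emptyset)=0$.

1. *Proposal.* Call $S_\tau$ *good* if $r=|S_\tau|<k$ and at least $N_r$ vertices of $I_\tau$ are admissible for it. If so, let the auxiliary variable $Y_\tau$ be uniform on these vertices. Otherwise there is no proposal, and the window is skipped.

2. *Penalties.* For each $T$ of size $j<k$ that occurs at $\tau$, let
$$Z_T=\big\{v\in I_\tau:\ \Pr(T\subseteq S_\tau,\ Y_\tau=v)>\varphi_{j+1}L^{\xi(T)}\big\}.$$
For $v\in I_\tau$, set $\xi(T\cup\{v\})=\xi(T)+1$ if $v\in Z_T$, and $\xi(T\cup\{v\})=\xi(T)$ otherwise.

3. *Veto.* A vertex $v$ is *vetoed* in state $S$ if $F_j(S,v)>L^{-\eta}$ for some $j<k$, where
$$F_j(S,v)=(2k)^{-j}\sum_{T\subseteq S:\ |T|=j,\ v\in Z_T}L^{\eta\xi(T)}.$$

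4. *Execution.* Let $q(v)=\frac12\Pr(Y_\tau=v\mid S_\tau)$ if $v$ is not vetoed in $S_\tau$, and $q(v)=0$ otherwise. The policy obtains at most one success in the window. Given the history at the start of the window, that success is at $v$ with probability $q(v)$.

Step 4 can be carried out as follows. If no success has occurred in the window before $v$, the required conditional success probability is
$$\frac{q(v)}{1-\sum_{w\text{ before }v}q(w)}\le2q(v)\le\frac1{N_r}\le e^{-br}.$$
The current state is a subset of $S_\tau$ by (1). So when $q(v)>0$, an attempt succeeds with probability at least $p(S_\tau,v)\ge e^{-br}$. The policy randomizes between attempting and skipping to obtain the required probability. After a success it skips the rest of the window. Note that $|S_\tau|\le k$ always.

**Lemma 5.** *For every $\tau$, the state $S_\tau$ is $(1,\rho)$-spread, and with probability one*
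$$\sum_{T\subseteq S_\tau,\ |T|=j}L^{\eta\xi(T)}\le(2k)^j\qquad(0\le j\le k).\tag{13}$$
*Every set $T$ that occurs at $\tau$ satisfies*
$$\xi(T)\le\xi^*,\qquad\Pr(T\subseteq S_\tau)\le\varphi_{|T|}L^{\xi(T)}.\tag{14}$$

*Proof.* The vertices of $S_\tau$ are successes in distinct windows. Any given vertex is a success with conditional probability at most $\rho$, by (10). This proves the first claim.

We prove the others by induction on $\tau$. They are trivial for $j=0$ and $T=\emptyset$. Write a nonempty $T\subseteq S_\tau$ as $T'\cup\{v\}$, where $v\in I_\sigma$ is its last vertex in the order. Then $\sigma<\tau$, and $T'\subseteq S_\sigma$ because forgotten vertices never return. Since $v$ was not vetoed, the $j$-subsets of $S_\tau$ with last vertex $v$ contribute at most
$$(2k)^{j-1}+L^\eta(2k)^{j-1}F_{j-1}(S_\sigma,v)\le2(2k)^{j-1}$$
to the sum in (13). There are at most $k$ choices of $v$, which proves (13). It follows that $L^{\eta\xi(T)}\le(2k)^k$, or $\xi(T)\le\xi^*$.

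Finally, $\Pr(T\subseteq S_\tau)\le\Pr(T'\subseteq S_\sigma,\ Y_\sigma=v)$. If $v\notin Z_{T'}$ in window $\sigma$, this is at most $\varphi_{|T|}L^{\xi(T)}$ by definition. If $v\in Z_{T'}$, it is at most $\varphi_{|T'|}L^{\xi(T')}$ by induction. This in turn is at most $\varphi_{|T|}L^{\xi(T')+1}=\varphi_{|T|}L^{\xi(T)}$, because $y_{|T'|}\ge1/L$. □

The next lemma shows that the policy gives up little to maintain these properties.

**Lemma 6.** *In each window, the probability that a proposal is made and vetoed is at most $1/4$.*

*Proof.* Write $S=S_\tau$ and $Y=Y_\tau$. Events involving $Y$ are false, and $F_j(S,Y)=0$, when there is no proposal. Fix $j<k$. Call a pair $(T,v)$ with $|T|=j$ *skewed* if $G(T,v)>e^{aj}L^\delta$. We bound the contributions of unskewed and skewed pairs to $\mathbb EF_j(S,Y)$ separately.

*Unskewed pairs.* Fix a $j$-set $T$ with $Z_T\ne\emptyset$. The definition of $Z_T$, together with (14) and (10), gives
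$$|Z_T|\le1/y_j,\qquad\Pr(T\subseteq S)\ge\varphi_{j+1}\ge\varphi_j/L.$$
By (14) and (10), any $Q$ disjoint from $T$ has $\Pr(T\cup Q\subseteq S)\le\varphi_j\rho^{|Q|}L^{\xi^*}$. Thus, conditional on $T\subseteq S$, the set $S\setminus T$ is $(L^{\xi^*+1},\rho)$-spread.

Suppose $|S|=r$ and $(T,Y)$ is not skewed. By (4), $Y$ passes the unmarked set $S\setminus T$ at level $z=e^{a(r-j)}L^{-\delta}$. Apply (12) with $Z=Z_T$, taking $R=S\setminus T$ when $|S|=r$ and $R=\emptyset$ otherwise. Each vertex is proposed with probability at most $1/N_r$, and $|Z_T|/(zN_r)\le L^{\eta-2\delta}$. Summing over $r<k$ yields
$$\Pr\big(Y\in Z_T,\ (T,Y)\text{ not skewed}\ \big|\ T\subseteq S\big)\le\frac{L^\eta}8\big(L^{\eta-2\delta}+\rho\big)\le L^{-3\eta}.$$
Multiply by $(2k)^{-j}L^{\eta\xi(T)}\Pr(T\subseteq S)$ and sum over $T$. By (13), the unskewed pairs contribute at most $L^{-3\eta}$.

*Skewed pairs.* Given $S$, and independently of $Y$, select each $j$-subset $T\subseteq S$ with probability $(2k)^{-j}L^{\eta\xi(T)}$, and select nothing with the remaining probability. This is possible by (13). The contribution of skewed pairs is at most the probability that a set $T$ is selected and $(T,Y)$ is skewed.

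Suppose this happens and $|S|=r$. Let $R$ be the set $S$ with the vertices of $T$ marked. By (4), (9) and $j\le\lambda/(a+b)$,
$$G(R,Y)=\frac{G(S,Y)\,G(T,Y)^s}{\big(\mathbb E[g(P)^{1+s}]\big)^j}\ge e^{ar}L^{s\delta/2}=e^{ar}L^{5\eta}.$$
For each $r$, define $R$ in this way whenever $|S|=r$ and a set is selected, and let $R=\emptyset$ otherwise. Then $R$ is $(1,\rho)$-spread by Lemma 5. Apply (12) with $Z=I_\tau$ and $z=e^{ar}L^{5\eta}\le L$, noting that $L/(zN_r)=L^{-4\eta}$. Summing over $r<k$ bounds the contribution by
$$\frac{L^\eta}8\big(L^{-4\eta}+\rho\big)\le L^{-3\eta}.$$

Hence $\mathbb EF_j(S,Y)\le2L^{-3\eta}$. By Markov's inequality and (11), a veto has probability at most $2kL^{-2\eta}\le1/4$. □

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $C$ such that, with high probability, for all $W\ge1$,*
$$\beta(W)\ge(\ln n)^{-C}\,n\,e^{-(1+\varepsilon)\sqrt{c\ln W}}.$$

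*Proof.* Choose $\delta$ so that $(1+\varepsilon)^2(1-17\delta)\ge1$, and let
$$L=\Big\lceil\max\big\{(\ln n)^{C_0},\ e^{(1+\varepsilon)\sqrt{c\ln W}}\big\}\Big\rceil.$$
Then $\ln W\le(1-17\delta)\lambda^2/c$. It suffices to show that $\beta(W)\ge n/(16L)$. This is trivial if $L>n$. Otherwise, run the policy in any relaxed SDD of width at most $W$. There are two ways in which $S_\tau$ can fail to be good.

First, it may have size $k$. The definition of $k$ and (5) give
$$-\ln\varphi_k\ge(1-3\delta)k\lambda-\frac{ak^2}2\ge\frac{\lambda^2}c-\frac{8\delta\lambda^2}{a+b}-\lambda\ge(1-16\delta)\frac{\lambda^2}c-\lambda.$$
The state $S_\tau$ takes at most $W$ values. So by (14),
$$\Pr(|S_\tau|=k)\le W\varphi_kL^{\xi^*}\le\exp\big(-\delta\lambda^2/c+O(\lambda\ln\lambda)\big)\le\tfrac14.$$

Second, it may have some size $r<k$ and fewer than $N_r$ admissible vertices in $I_\tau$. Suppose this event has probability at least $1/(4k)$ for some $r$. Conditional on it, $S_\tau$ is $(1,4k\rho)$-spread by Lemma 5. By (10) and (11),
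$$4k\rho\,m^3\le4L^{-\eta}\le\pi_re^{ar},\qquad\pi_rL\ge4N_r\ge m^3.$$
Lemma 4 then supplies a set in the conditional support with at least $\pi_rL/4\ge N_r$ admissible vertices, a contradiction. The second kind of failure therefore has total probability at most $1/4$.

By Lemma 6, each window has an unvetoed proposal with probability at least $1/4$. It thus yields a success with probability at least $1/8$. The value of the diagram is at least $\lfloor n/L\rfloor/8\ge n/(16L)$. □

## 8 Consequences

The two theorems determine the width that a given bound requires.

**Corollary 1.** *If $\ln W/(\ln\ln n)^2\to\infty$, then with high probability*
$$\ln\frac n{\beta(W)}=(1+o(1))\min\big\{\sqrt{c\ln W},\ \ln n\big\}.$$
*For fixed $0<\alpha<1$, with high probability the least width that yields a bound of at most $n^{1-\alpha}$ is $\exp\big((\alpha^2/c+o(1))\ln^2n\big)$. If $W=n^{O(1)}$, then with high probability $\beta(W)=n^{1-o(1)}$, whereas the optimal value is $O(\ln n)$ in every order.*

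*Proof.* All but the last assertion follow from Theorems 1 and 2 and $1\le\beta(W)\le n$. For the last, the optimal value is at most the expected clique number of the realized graph. Averaged over instances, that graph has a $j$-clique with probability at most $n^j(\mathbb EP)^{j(j-1)/2}$, which is at most $n^{-2}$ for some $j=O(\ln n)$. By Markov's inequality, with high probability the instance has a $j$-clique with conditional probability at most $1/n$. Its expected clique number is then at most $j+1$. □

We can also isolate the effect of uncertainty. If $\mathbb EP$ is held fixed, the realized graph always has the same distribution. What varies with $P$ is how much is known about the graph when the diagram is compiled.

**Corollary 2.** *If $\mathbb EP=e^{-\gamma}$, then $\gamma\le c\le2\gamma$. The lower value is attained when $P$ is constant, and the upper value when $P\in\{0,1\}$.*

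*Proof.* Jensen's inequality and $P^\theta\ge P$ give $\theta\gamma\le\Lambda(\theta)\le\gamma$, with equality in the two stated cases, respectively. On $[0,1]$, the maximum of $8\theta(1-\theta)/(2-\theta)^2$ is 1, at $\theta=2/3$. The maximum of $8(1-\theta)/(2-\theta)^2$ is 2, at $\theta=0$. □

So if a bound of $n^{1-\alpha}$ requires width $W$ when the edges are known in advance, it requires width $W^{2+o(1)}$ when only their common probability is known.

The random instances in [10] are formed by drawing a graph and then assigning probabilities to its edges by an arithmetic formula. Monotonicity gives two-sided estimates for such instances.

**Corollary 3.** *Fix $d,p_1,p_2\in(0,1]$ with $p_1\le p_2$ and $dp_2<1$. Draw a graph with independent edges of density $d$, and assign its edges arbitrary probabilities in $[p_1,p_2]$. Then Theorem 1 holds with $c=c(d,p_2)$ and Theorem 2 holds with $c=c(d,p_1)$, where*
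$$c(d,p)=\frac{2\ln^2(dp)}{\ln\big(1/(dp^2)\big)}.$$

*Proof.* If $P$ equals $p$ with probability $d$ and is zero otherwise, then $a=\ln(1/d)$ and $b=\ln(1/p)$. So (5) gives $c=c(d,p)$. By Lemma 1, $\beta(W)$ lies between its values for the uniform assignments $p_1$ and $p_2$ on the same graph. □

The formula in [10] produces probabilities in $[0.5,0.99]$. At density $1/2$, for example, the coefficient of $\sqrt{\ln W}$ in the exponent lies between $1.17$ and $1.36$.

## 9 Conclusion

We determined the best trade-off between width and bound for intersection merger on clique instances with independent, identically distributed edge probabilities. Apart from polylogarithmic factors, the logarithm of the bound falls in proportion to $\sqrt{\ln W}$, with an explicit leading constant. A simple exchange rule attains this constant. Slow improvement with width is therefore inherent in the merger operation on these instances, and better ordering or selection heuristics can affect only lower-order terms.

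Two directions seem worth pursuing. One is to enlarge the state space. If every probability is at most a constant $\bar p<1$, the size of the clique alone certifies the bound $\min_j(j+n\bar p^{\,j})=O(\ln n)$. Intersection discards this information, so that a size counter can be worth more than any polynomial increase in width. Our lower bound does not cover such states, nor the eligible-vertex states of [3]. It is open whether a similar law holds for them when probabilities can equal 1.

The other is to sharpen the analysis at small widths. The polylogarithmic factors in our theorems dominate when $\ln W=O((\ln\ln n)^2)$. Determining them would measure what variable ordering contributes in that range.

## References

1. Alweiss, R., Lovett, S., Wu, K., Zhang, J.: Improved bounds for the sunflower lemma. Ann. Math. **194**, 795–815 (2021)
2. Atserias, A., Bonacina, I., de Rezende, S.F., Lauria, M., Nordström, J., Razborov, A.: Clique is hard on average for regular resolution. J. ACM **68**(4) (2021)
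3. Bergman, D., Ciré, A.A., van Hoeve, W.J., Hooker, J.N.: Optimization bounds from binary decision diagrams. INFORMS J. Comput. **26**, 253–268 (2014)
4. Castro, M.P., Ciré, A.A., Beck, J.C.: Decision diagrams for discrete optimization: a survey of recent advances. arXiv:2201.11536 (2022)
5. Chvátal, V.: Determining the stability number of a graph. SIAM J. Comput. **6**, 643–662 (1977)
6. Erdős, P., Selfridge, J.L.: On a combinatorial game. J. Combin. Theory Ser. A **14**, 298–301 (1973)
7. Frankston, K., Kahn, J., Narayanan, B., Park, J.: Thresholds versus fractional expectation-thresholds. Ann. Math. **194**, 475–495 (2021)
8. Frohner, N., Raidl, G.R.: Towards improving merging heuristics for binary decision diagrams. In: Learning and Intelligent Optimization, LION 13 (2019)
9. Haken, A.: The intractability of resolution. Theor. Comput. Sci. **39**, 297–308 (1985)
10. Hooker, J.N.: Stochastic decision diagrams. In: Schaus, P. (ed.) CPAIOR 2022. LNCS, vol. 13292, pp. 138–154. Springer, Cham (2022)
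11. Lipton, R.J., Young, N.E.: Simple strategies for large zero-sum games with applications to complexity theory. In: STOC 1994, pp. 734–740 (1994)
12. Muir, C., Toriello, A.: Dynamic node packing. Math. Program. **196** (2022)
13. Nafar, M., Römer, M.: Strengthening relaxed decision diagrams for maximum independent set problem: novel variable ordering and merge heuristics. In: CP 2024. LIPIcs, vol. 307, article 21 (2024)
14. Pittel, B.: On the probable behaviour of some algorithms for finding the stability number of a graph. Math. Proc. Camb. Philos. Soc. **92**, 511–526 (1982)
15. Riordan, O., Warnke, L.: The Janson inequalities for general up-sets. Random Struct. Algorithms **46**, 391–395 (2015)
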